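\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ua}{\underline{a}}
\newcommand{\xao}{\xi_{\rm AO}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
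\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Convergent and Rate-Optimal Approximate Message Passing
Algorithm from the Convex Gaussian Min--Max Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The Convex Gaussian Min--max Theorem (CGMT) leads to the fixed-point
equations of approximate message passing (AMP), but not to an
iteration that reaches the fixed point. We obtain one by applying the
CGMT reduction only to the block of the matrix that has not yet been
multiplied. The resulting algorithm is defined for every continuous
convex--concave problem on compact convex sets, and its best KKT
residual tends to zero for every matrix. For Gaussian matrices, under
regularity conditions that require neither separability nor strong
convexity, its residual after $t$ rounds is $\chi^{t/2+o(t)}$, where
$\chi$ is an explicit function of the Auxiliary Optimization. We prove
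that no algorithm based on matrix--vector products has a better rate.
The errors in the analysis are relative, so $t$ may grow polynomially
with the dimension and the accuracy may lie far below the resolution
of state evolution. For example, computing the LASSO from $m$
measurements to accuracy $\varepsilon$ takes
$(4+o(1))\log(1/\varepsilon)/\log(1/\omega)$ products whenever
$1\ll\log(1/\varepsilon)\ll m$, where $\omega$ is the Onsager
coefficient. For random semidefinite games, the optimal contraction
factor per product is $2\sqrt2/\pi$.
\end{abstract}

\section{Introduction}

Many estimators in signal processing and statistics are computed by
solving a problem of the form
\begin{equation}\label{eq:po}
\begin{gathered}
 \min_{x\in S_x}\max_{u\in S_u}L(x,u),\\
 L(x,u):=u^\top(Ax-y)+\psi(x,u),
\end{gathered}
\end{equation}
where $A\in\R^{m\times n}$ and $\psi$ is convex--concave. The LASSO,
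the square-root LASSO, regularized $M$-estimators, conic programs and
zero-sum games all have this form. In large instances, the main cost
is usually multiplication by $A$ and $A^\top$.

Two tools describe the solution when $A$ is Gaussian and $m$ is
proportional to $n$. The first is the CGMT
\cite{Gordon85,Stojnic13,TOH15,TAH18}. For observations
$y=Ax_0+\sigma w$ with Gaussian noise, it replaces the Primary
Optimization (PO) \eqref{eq:po} by an Auxiliary Optimization (AO) with
objective
\begin{equation}\label{eq:ao}
\begin{aligned}
 L_{\rm AO}(x,u):={}&\sqrt{\norm{x-x_0}^2+\sigma^2}\;g^\top u\\
 &-\norm{u}\,h^\top(x-x_0)+\psi(x,u),
\end{aligned}
\end{equation}
where $g,h$ are Gaussian vectors. The second is AMP
\cite{DMM09,BM11,Bolthausen14}, an iteration whose Onsager correction
keeps the input of its denoiser approximately Gaussian. Malik and
Hassibi \cite{MH26} connected the two for regularized regression.
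Assuming that the PO and AO have the same solution, they recovered the
AMP fixed-point equations from the two KKT systems. They proposed that
the CGMT could in this way supply AMP-like algorithms for problems
that have none.

A fixed-point equation does not say how to reach the fixed point.
Convergence of AMP to a convex optimizer has been proved for the LASSO
\cite{BM12}, robust regression \cite{DM16}, constrained least squares
\cite{BMN20}, SLOPE \cite{Bu21}, and regularized classification
\cite{Loureiro21}, among others. In these results the dimension tends
to infinity before the number of iterations does. Finite-sample state
evolution \cite{RV18,LW24} allows more iterations, but its errors are
additive and at least of order $m^{-1/2}$. It therefore cannot follow
a linearly convergent method past $O(\log m)$ steps. Convergence at
fixed dimension is known in special models, such as
$\mathbb Z_2$-synchronization with a strong signal \cite{CFM23}. AMP
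can also diverge on non-Gaussian matrices. This has motivated damped,
double-loop and long-memory variants \cite{RSFS19,RFSK17,LHK22}, whose
guarantees need further structure in the objective or the matrix.

It is also natural to ask whether another method could be faster.
Classical lower bounds \cite{NY83,OX21} concern a worst-case instance.
So do the bounds for randomized matrix--vector algorithms
\cite{BHSW20,DEM26}; for linear systems, \cite{DEM26} determines the
worst-case complexity up to a factor of four. Sharp average-case rates
are known for polynomial methods on quadratic problems
\cite{PS20,PT23}. For estimating $x_0$ in a fixed number of steps,
Bayes AMP is optimal among first-order methods with Lipschitz updates
\cite{CMW20,MW22}. None of these results gives the cost of solving a
given non-quadratic Gaussian problem to high accuracy.

We address both questions with one algorithm. Let $P_t$ and $Q_t$
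project onto the orthogonal complements of the earlier iterates
$x^0,\dots,x^{t-1}$ and $u^0,\dots,u^{t-1}$. Once these iterates have
been multiplied by $A$ and $A^\top$, only the block $Q_tAP_t$ is
unknown. We replace this block by its AO, keep the Onsager terms, and
drop the Gaussian noise. The next iterate $(x^t,u^t)$ is then any
saddle point on $S_x\times S_u$ of
\begin{equation}\label{eq:alg}
 L(x,u)-u^\top Q_tAP_tx
 +\underbrace{\frac a2\norm{P_tx}^2-\frac b2\norm{Q_tu}^2}
 _{\text{Onsager terms}},
\end{equation}
where $a,b>0$. We call this iteration \emph{subspace AMP}.

Several of the ingredients have precedents. Conditioning a Gaussian
matrix on earlier products is the method of \cite{Bolthausen14,BM11},
and \cite{Celentano24} applies a comparison inequality to the
remaining block. Krylov methods store all earlier products, and
\cite{KOS25} solves games by learning a low-rank model of the matrix.
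The new elements here are the model \eqref{eq:alg} and a state
evolution for its solution that has relative error and holds along the
queries of an arbitrary algorithm.

\subsection{Contributions}
\begin{enumerate}
\item For every matrix, every $\psi$ and all $a,b>0$, the best KKT
residual of subspace AMP tends to zero at a dimension-free rate, and
the algorithm reaches an exact saddle point in finitely many rounds
(Theorem~\ref{thm:any}).

\item For Gaussian matrices, with $a,b$ taken from the scalar AO
equations, the residual decays linearly at an explicit rate
$\sqrt\chi$ for any $o(m)$ rounds (Theorem~\ref{thm:upper}). The
iterates do not use $x_0$, and the matching assumption of \cite{MH26}
is not needed.

\item This rate is optimal among all matrix--vector algorithms,
including randomized algorithms with unlimited computation and large
blocks of queries (Theorem~\ref{thm:lower}).

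\item We evaluate the optimal rate for regularized regression,
including the square-root LASSO, and for semidefinite games
(Theorems~\ref{thm:reg} and~\ref{thm:sdp}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model and the AMP and CGMT
quantities that we use. Section~\ref{sec:main} states the general
theorems, and Section~\ref{sec:apps} applies them. All proofs are in
the appendices.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
We write $z=(x,u)\in\R^n\times\R^m$. The subscripts $x,u$ denote
blocks of vectors and matrices, and
\[
 [z]:=(\norm{x}^2,\norm{u}^2)^\top\in\R^2 .
\]
Unmarked norms are Euclidean or operator norms. A \emph{product
projector} $\Pi$ is the orthogonal projector onto a subspace
$\mathcal X\times\mathcal U$, and $\Pi^\perp=I-\Pi$. An event holds
\emph{with high probability} if its probability tends to one.

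\subsection{Problem Setup}
The sets $S_x,S_u$ are nonempty, compact and convex. The function
$\psi$ is continuous, convex in $x$ and concave in $u$. Let $Tz$ be
the set of $(\zeta_x,\zeta_u)$ such that, for all $x'\in S_x$ and
$u'\in S_u$,
\begin{equation}\label{eq:subgrad}
\begin{aligned}
 \psi(x',u)&\ge\psi(x,u)+\zeta_x^\top(x'-x),\\
 \psi(x,u')&\le\psi(x,u)-\zeta_u^\top(u'-u).
\end{aligned}
\end{equation}
The operator $T$ is monotone, and $\cA z:=(A^\top u,-Ax)$ is
skew-symmetric. With $\by:=(0,y)$, the KKT residual is
\[
 \res(z):=\dist(0,Tz+\cA z+\by).
\]
It vanishes exactly at the saddle points of \eqref{eq:po}. The duality
gap $\max_{u'}L(x,u')-\min_{x'}L(x',u)$ is at most $\res(z)$ times the
diameter of $S_x\times S_u$.

In the \emph{Gaussian model}, $m/n\to\delta\in(0,\infty)$ and
$y=Ax_0+\sigma w$. The entries of $A$, $w$, $g\in\R^m$ and $h\in\R^n$
are independent $\mathcal N(0,1/m)$ variables. The data
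$\psi,S_x,S_u,x_0$ are deterministic and depend on $m$, with $S_x$,
$S_u$ and $x_0$ inside balls of a fixed radius $K$ about the origin.
Our vectors are thus those of \cite{MH26} divided by $\sqrt m$. Either
$\sigma>0$ is fixed, or $\sigma=0$ and $x_0=0$. The second case is the
general CGMT form $u^\top Ax+\psi(x,u)$.

A \emph{query algorithm} works in rounds. In each round it chooses one
or more vectors and receives their products with $A$ or $A^\top$. Its
queries and its output are measurable functions of the earlier
answers, a random seed, and $\psi$, $y$, $x_0$ and $w$.

\subsection{AMP Analysis}
Let $\Lambda:=\diag(aI_n,bI_m)$ and $\ua:=\min(a,b)$. The denoiser
$Z:=(T+\Lambda)^{-1}$ sends $\xi$ to the unique saddle point of
\[
 \psi(x,u)+\frac a2\norm x^2-\xi_x^\top x
 -\frac b2\norm u^2+\xi_u^\top u .
\]
It is $1/\ua$-Lipschitz. The vector
\begin{equation}\label{eq:R}
 R(\xi):=\xi+(\cA-\Lambda)Z(\xi)+\by
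\end{equation}
belongs to $Tz+\cA z+\by$ for $z=Z(\xi)$, and every element of that
set arises in this way. The equation $R(\xi)=0$ is the AMP fixed-point
system. For separable problems it is the system in \cite{MH26}, with
$a$ and $b$ in the roles of $\widehat\mu$ and $\widehat\kappa$.

Put $\Pi_t^\perp:=\diag(P_t,Q_t)$, so that $\Pi_0=0$, and put
$\tA_t:=\Pi_t^\perp\cA\Pi_t^\perp$. The optimality condition for
\eqref{eq:alg} is
\begin{equation}\label{eq:model}
 0\in Tz^t+\by+(\cA-\tA_t)z^t+\Lambda\Pi_t^\perp z^t .
\end{equation}
Thus $z^t$ is the denoiser applied to a linear combination of $\by$,
earlier products and earlier iterates, as in AMP with long memory.
Finding the coefficients is a problem in $O(t)$ unknowns that needs no
further access to $A$. We count only the products.

\subsection{CGMT Analysis}
We use the following half of the CGMT.

\begin{theorem}[Gordon's inequality \cite{Gordon85,TOH15}]
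\label{thm:gordon}
Let $A,g,h$ be as above, let $e$ and $u$ range over compact sets, and
let $\Xi$ be continuous. For every $s\in\R$,
\begin{multline*}
 \PP\bigl(\min_e\max_u\{u^\top Ae+\Xi(e,u)\}<s\bigr)\\
 \le2\PP\bigl(\min_e\max_u
 \{\norm e g^\top u-\norm u h^\top e+\Xi(e,u)\}\le s\bigr).
\end{multline*}
\done
\end{theorem}

The stationarity conditions of \eqref{eq:ao} lead to the point
\begin{equation}\label{eq:xao}
 (X,U):=Z(\xao),\qquad \xao:=(ax_0+\beta h,\ \tau g).
\end{equation}
Let $J:=\nabla Z(\xao)$, which exists almost surely. By Stein's
identity, the scalar AO equations for $(a,b,\tau,\beta)$ can be
written as the following limits in probability:
\begin{equation}\label{eq:scalar}
\begin{aligned}
 \norm{X-x_0}^2+\sigma^2&\to\tau^2, &\quad \norm U&\to\beta,\\
 m^{-1}\tr J_{xx}&\to b, & m^{-1}\tr J_{uu}&\to a .
\end{aligned}
\end{equation}

The same calculation motivates \eqref{eq:alg}. The AO for the unknown
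block is $\norm{P_tx}g^\top Q_tu-\norm{Q_tu}h^\top P_tx$. Its gradient
in $x$ is a multiple of $P_tx$ plus Gaussian noise of size
$\norm{Q_tu}$, and its gradient in $u$ is similar. The model
\eqref{eq:alg} keeps the two multiples.

\section{Main Results}\label{sec:main}

Our first theorem involves no randomness.

\begin{theorem}[Arbitrary matrices]\label{thm:any}
For all $A$, $y$ and $a,b>0$, subspace AMP reaches an exact saddle
point within $m+n$ rounds. For every saddle point $z^*$ and all
$s\ge0$ and $t\ge1$,
\begin{equation}\label{eq:any}
 \Bigl(\sum_{j=s}^{s+t-1}\res(z^j)^2\Bigr)^{1/2}
 \le\Gamma\log_2(4t)\,\norm{\Pi_s^\perp z^*},
\end{equation}
where $\Gamma:=(\norm A+\max(a,b))^2/\ua$. \done
\end{theorem}

In particular, the best residual among the first $t$ iterates is at
most $\Gamma\norm{z^*}\log_2(4t)/\sqrt t$. A poor choice of $a,b$ can
slow the algorithm but cannot prevent convergence.

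For the Gaussian model we need two assumptions. The first concerns the
AO alone.

\begin{assumption}[Regular AO]\label{asm:reg}
There are constants $a,b,\tau,\beta>0$ and $q_x,q_u,q_0\ge0$ with the
following properties.

\noindent(i) The scalar equations \eqref{eq:scalar} hold.

\noindent(ii) In probability,
\[
 \frac{\norm{J_{xx}}_F^2}m\to q_x,\quad
 \frac{\norm{J_{uu}}_F^2}m\to q_u,\quad
 \frac{\norm{J_{xu}}_F^2}m\to q_0 .
\]
(iii) For every $\gamma>0$ there is $\rho>0$ such that, with high
probability, $\norm{\nabla Z(\xi)-J}_F\le\gamma\sqrt m$ for almost
every $\xi$ with $\norm{\xi-\xao}\le\rho$.
\end{assumption}

Part (iii) allows the Jacobian to change arbitrarily on a small
fraction of the directions. It therefore accommodates nonsmooth
penalties and constraints. The second assumption says that the PO has
an essentially unique solution.

\begin{assumption}[Asymptotic uniqueness]\label{asm:uniq}
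For every $\gamma>0$ there is $\rho>0$ such that, with high
probability, any two points with residual at most $\rho$ are within
distance $\gamma$.
\end{assumption}

This is immediate when $\psi$ is strongly convex--concave, uniformly
in $m$. Lemma~\ref{lem:uniq} derives it from the CGMT under much
weaker conditions. Define
\begin{equation}\label{eq:chi}
 M:=\begin{pmatrix}q_0&q_x\\ q_u&q_0\end{pmatrix},\qquad
 \chi:=q_0+\sqrt{q_xq_u},
\end{equation}
so that $\chi$ is the largest eigenvalue of $M$. We always have
$0<\chi\le1$ (Appendix~\ref{sub:prelim}). The upper bound follows from
convexity and is the de Almeida--Thouless stability condition
\cite{AT78,Bolthausen14} for this problem.

\begin{theorem}[Rate of subspace AMP]\label{thm:upper}
Suppose that Assumptions~\ref{asm:reg} and~\ref{asm:uniq} hold with
$\chi<1$, and run subspace AMP with the constants $a,b$ of
Assumption~\ref{asm:reg}. Let $t\to\infty$ with $t=o(m)$. For every
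$\gamma>0$, with high probability,
\[
 \res(z^t)\le(\chi+\gamma)^{t/2}.
\]
If $q_0=0$, the same bound holds when each round after the first
$\lceil\sqrt t\rceil$ uses a single product, alternately with $A$ and
$A^\top$, and updates only the corresponding projector. \done
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Suppose that Assumptions~\ref{asm:reg} and~\ref{asm:uniq} hold with
$\chi<1$. Let $\hat z$ be the output of any query algorithm that uses
$t\to\infty$ rounds and at most $k=o(m)$ vectors in total. For every
$\gamma\in(0,\chi)$, with high probability, every saddle point $z^*$
satisfies
\[
 \norm{\hat z-z^*}\ge(\chi-\gamma)^{t/2}.
\]
If $kt=o(m)$, then also $\res(\hat z)\ge(\chi-\gamma)^{t/2}$ with high
probability. \done
\end{theorem}

Consequently, the number of rounds needed to reach residual
$\varepsilon$ is
\begin{equation}\label{eq:complexity}
 (2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\chi)}
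\end{equation}
for $1\ll\log(1/\varepsilon)\ll\sqrt m$. Two products per round
suffice, and a total budget of $o(m/\log(1/\varepsilon))$ products
does not help. Suppose in addition that an \emph{error bound}
$\norm{z-z^*}\le C\res(z)$ holds with high probability, as it does for
strongly convex--concave $\psi$. Then \eqref{eq:complexity} holds for
both the residual and the distance throughout the range
$1\ll\log(1/\varepsilon)\ll m$. The order $m$ cannot be exceeded,
because $m$ products reveal $A$.

Both theorems come from one recursion. For an arbitrary query
algorithm, let $\Pi_t$ project onto its first $t$ rounds of queries.
Solve \eqref{eq:model} with this projector, and let
$v^t:=\Pi_t^\perp z^t$ be the part of the solution that has not been
queried. Lemma~\ref{lem:step} shows that, once $v^t$ is small,
\begin{equation}\label{eq:informal}
 [v^{t+1}]\approx[\Pi_{t+1}^\perp v^t]+M\,[\Pi_{t+1}v^t],
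\end{equation}
with an error that is small relative to $\norm{v^t}^2$. The part of
$v^t$ that is queried is multiplied by $M$, and the rest remains.
Since $\chi<1$, it is best to query all of $v^t$, as subspace AMP
does.

If $\psi$ is a function of $x$ minus a function of $u$, then $q_0=0$.
The matrices $\mathsf P_x=aJ_{xx}$ and $\mathsf P_u=bJ_{uu}$ are then
Jacobians of proximal maps, and \eqref{eq:scalar} gives
\begin{equation}\label{eq:ratio}
 \chi^2=\lim\frac{\tr\mathsf P_x^2}{\tr\mathsf P_x}\cdot
 \frac{\tr\mathsf P_u^2}{\tr\mathsf P_u}.
\end{equation}
The value $\chi=1$ occurs when both matrices are projections, as for
linear programs. Theorem~\ref{thm:any} covers that case, but
Theorems~\ref{thm:upper} and~\ref{thm:lower} do not.

\section{Applications to Regression and Semidefinite Games}
\label{sec:apps}

We first return to regularized regression. Let $f:\R\to\R$ be convex,
let $\lambda,\sigma>0$, and put
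$F(x):=\frac\lambda m\sum_if(\sqrt m\,x_i)$. Consider the objectives
\begin{equation}\label{eq:reg}
 \tfrac12\norm{y-Ax}^2+F(x)
 \quad\text{and}\quad
 \norm{y-Ax}+F(x).
\end{equation}
The first corresponds to $\psi=F(x)-\frac12\norm u^2$. The second
corresponds to $\psi=F(x)$ with $S_u$ the unit ball. The other
feasible sets are balls of a large constant radius, which are inactive
at the solution.

Assume that the empirical law of the entries of $\sqrt m\,x_0$
converges, together with its second moment, to the law of $X_0$. Let
$\eta(v;\theta):=\prox_{\theta f}(v)$, and assume that its derivative
$\eta'$ in $v$ exists and is continuous outside a finite set. With
$H\sim\mathcal N(0,1)$ independent of $X_0$, the usual scalar
equations \cite{BM12,TAH18,MH26} are
\begin{equation}\label{eq:regse}
\begin{aligned}
 \tau^2&=\sigma^2+\delta^{-1}
 \E\bigl[(\eta(X_0+\tau H;\theta)-X_0)^2\bigr],\\
 \omega&=\delta^{-1}\E\bigl[\eta'(X_0+\tau H;\theta)\bigr].
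\end{aligned}
\end{equation}
They are completed by $\theta(1-\omega)=\lambda$ for the first
objective and by $\theta=\lambda\tau$ for the second.

\begin{theorem}\label{thm:reg}
Suppose that these equations have a solution with $\theta>0$ and
$\omega<1$. For either objective, Assumptions~\ref{asm:reg}
and~\ref{asm:uniq} hold with $a=\lambda/\theta$, $b=\omega/a$,
$\beta=a\tau$, $q_0=0$ and
\[
 \chi^2=\delta^{-1}\E\bigl[\eta'(X_0+\tau H;\theta)^2\bigr]\le\omega .
\]
For $f=|\cdot|$ we have $\chi^2=\omega$. If
$1\ll\log(1/\varepsilon)\ll m$, then
\[
 (4+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\omega)}
\]
products are necessary and sufficient to compute the LASSO estimator
within distance $\varepsilon$ with high probability. \done
\end{theorem}

The Onsager coefficient that \cite{MH26} extracts from the AO thus
determines the cost of the LASSO.

Our second application is neither separable nor strongly convex in
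either variable. Identify $\R^n=\R^m$ with the symmetric $d\times d$
matrices under the Frobenius inner product. Take $\psi=0$, $y=0$ and
\[
 S_x=S_u=\{x\succeq0:\ \tr x=\sqrt d,\ \norm x_F\le2\}.
\]
The norm constraint turns out to be inactive. Up to scaling, this is
the zero-sum game over density matrices with a Gaussian payoff.

\begin{theorem}\label{thm:sdp}
For this game, Assumptions~\ref{asm:reg} and~\ref{asm:uniq} hold with
$a=b=1/\sqrt2$, $q_0=0$ and $\chi=8/\pi^2$. Hence, for
$1\ll t\ll d$, the smallest residual attainable with $t$ products is
$(2\sqrt2/\pi+o(1))^t$. \done
\end{theorem}

\onecolumn
\appendices

\section{Proofs for Arbitrary Matrices}\label{app:any}

We begin with a form of Bessel's inequality. Its proof is the dyadic
argument of Rademacher and Menshov.

\begin{lemma}\label{lem:bessel}
Let $\Pi_0\preceq\Pi_1\preceq\cdots$ be orthogonal projectors, and let
$e_0,e_1,\dots$ be pairwise orthogonal vectors of norm at most one.
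For every matrix $B$ and vector $z$,
\[
 \Bigl(\sum_{j<t}\ip{e_j}{B\Pi_j^\perp z}^2\Bigr)^{1/2}
 \le\log_2(4t)\,\norm B\,\norm{\Pi_0^\perp z}.
\]
\end{lemma}

\head{Proof.}
For $I=[i,i')$ put $\Pi_I:=\Pi_{i'}-\Pi_i$. Each interval $[0,j)$ with
$j<t$ is a disjoint union of dyadic intervals, with at most one of
each length $2^l$, $0\le l<\lceil\log_2t\rceil$. Accordingly,
$\Pi_j^\perp z=\Pi_0^\perp z-\sum_I\Pi_Iz$. Fix a length and group the
indices $j$ by the interval of that length that they use. By Bessel's
inequality, the corresponding terms have sum of squares at most
$\sum_I\norm{B\Pi_Iz}^2\le\norm B^2\norm{\Pi_0^\perp z}^2$. The terms
coming from $\Pi_0^\perp z$ obey the same bound. The triangle
inequality in $\ell_2$ completes the proof. \done

\head{Proof of Theorem~\ref{thm:any}.}
Let $v^j:=\Pi_j^\perp z^j$. By \eqref{eq:model}, the vector
$\Pi_j^\perp(\cA-\Lambda)v^j$ belongs to $Tz^j+\cA z^j+\by$. By
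monotonicity, its inner product with $z^j-z^*$ is nonnegative. Since
$\cA$ is skew-symmetric, these two facts give
\begin{equation}\label{eq:basic}
 \res(z^j)\le\norm{\Lambda+\cA}\,\norm{v^j},\qquad
 \ua\norm{v^j}^2\le\ip{v^j}{(\Lambda+\cA)\Pi_j^\perp z^*}.
\end{equation}
Both inequalities hold for any product projector $\Pi_j$.

In subspace AMP, $v^j\in\ran(\Pi_{j+1}-\Pi_j)$, so the vectors $v^j$
are pairwise orthogonal. One of $v^0,\dots,v^{m+n}$ therefore
vanishes, and the corresponding iterate is a saddle point. To obtain
\eqref{eq:any}, combine \eqref{eq:basic} with Lemma~\ref{lem:bessel}
started at time $s$. Take $B=\Lambda+\cA$ and $e_j=v^j/\norm{v^j}$,
with $e_j=0$ if $v^j=0$. \done

\section{Proofs for Gaussian Matrices}\label{app:gauss}

After the preliminaries of Appendix~\ref{sub:prelim}, the argument has
four parts. Appendix~\ref{sub:match} shows that approximate solutions
of the PO lie near typical AO inputs. Appendix~\ref{sub:flat} deduces
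that the solution of \eqref{eq:model} responds almost linearly to
Gaussian perturbations of every small size. Appendix~\ref{sub:step}
proves the recursion \eqref{eq:informal}, and Appendix~\ref{sub:end}
iterates it. Throughout, Assumptions~\ref{asm:reg} and~\ref{asm:uniq}
hold, and $\chi<1$ from Appendix~\ref{sub:match} on.

\subsection{Preliminaries}\label{sub:prelim}

\head{Conventions.}
Constants $C$, including those in $O(\cdot)$, may depend on the
sequence of problems. They do not depend on $m$, on the round, or on
the tolerance $\gamma$. All projectors $\Pi,\Pi_t$ have rank at most a
given sequence $k=o(m)$. An event holds \emph{with overwhelming
probability} if it fails with probability at most $e^{-c_0m}$ for
large $m$, where $c_0>0$ may depend on the fixed tolerances. These
bounds will be uniform, so $e^{o(m)}$ such events can be intersected.

We use the following consequence of the Maurey--Pisier inequality
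\cite{Pisier86}. Suppose that $\mathsf g$ consists of boundedly many
independent copies of $g$ and $h$, and that
$\norm{\nabla\varphi(\mathsf g)}\le L_0(1+\norm{\mathsf g})$. Then,
for each fixed $\gamma>0$,
\begin{equation}\label{eq:conc}
 |\varphi(\mathsf g)-\E\varphi(\mathsf g)|\le\gamma L_0
 \quad\text{with overwhelming probability.}
\end{equation}
A \emph{Gaussian operator} is a map $Ec:=(Hc_u,Gc_x)$, where
$G\in\R^{m\times n}$ and $H\in\R^{n\times m}$ have independent
$\mathcal N(0,1/m)$ entries. With overwhelming probability,
$\norm E\le C$, and $\norm{\Pi E\Pi}\le\gamma$ for any $\Pi$
independent of $E$. The matrix $\bar A:=[A,w]$ also has norm at most
$C$ with overwhelming probability.

\head{The matrix $M$.}
Let $\Sigma:=\diag(I_n,-I_m)$. The map $-\Sigma Z$ is the gradient of
the saddle value that defines $Z$, so $J_{ux}=-J_{xu}^\top$.
Monotonicity gives $J^\top\Lambda J\preceq(J+J^\top)/2$. Taking the
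traces of the two diagonal blocks, we obtain
\[
 aq_x+bq_0\le b,\qquad aq_0+bq_u\le a .
\]
Hence $\sqrt{q_xq_u}\le1-q_0$, that is, $\chi\le1$. By Cauchy--Schwarz
and \eqref{eq:scalar}, $q_x,q_u>0$. The positive vector
$\ell:=(\sqrt{q_u},\sqrt{q_x})^\top$ satisfies
$\ell^\top M=\chi\ell^\top$.

\head{Conditioning.}
Consider nested product projectors $\Pi_t$ onto
$\mathcal X_t\times\mathcal U_t$, where $\Pi_0$ is deterministic. Let
$\mathcal F_t$ be generated by the seed, by $y$, and by the products
of $A$ with $\mathcal X_j$ and of $\bar A^\top$ with $\mathcal U_j$
for $j\le t$. We call the sequence \emph{predictable} if each
$\Pi_{t+1}$ is $\mathcal F_t$-measurable. For a fixed round $t$, write
\[
 \Delta=\diag(\Delta_x,\Delta_u):=\Pi_{t+1}-\Pi_t,\qquad
 \mathsf F:=-\Pi_{t+1}^\perp\cA\Delta ,
\]
so that
\begin{equation}\label{eq:increment}
 \tA_t-\tA_{t+1}=-\mathsf F+\mathsf F^\top+\Delta\cA\Delta .
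\end{equation}
The observation $y$ carries information about the unknown block. To
measure it, for $\sigma>0$ let $f_t\in\R^{n+1}$ be the unit vector in
the direction of $(P_tx_0,\sigma)$, let $\phi_t$ consist of its first
$n$ coordinates, and put
\[
 \alpha_t:=\norm{\Delta_x\phi_t}
 +\norm{\phi_t}\,\norm{\Delta_u\bar Af_t}.
\]
For $\sigma=0$, put $\phi_t=0$ and $\alpha_t=0$. Note that
$\alpha_t=0$ whenever $x_0\in\mathcal X_0$.

\begin{lemma}\label{lem:cond}
There is a constant $\kappa_0>0$ such that, for a predictable sequence
and each $t$, the following hold on an extension of the probability
space.

\noindent(i) For $0<\kappa\le\kappa_0$, we have
$\mathsf F=B+\kappa\Pi_{t+1}^\perp E\Delta$, where $B=B\Delta$ and $E$
is a Gaussian operator independent of $(\mathcal F_t,B)$.

\noindent(ii) There is a Gaussian operator $E$ independent of
$\mathcal F_t$ such that, for each $\gamma>0$,
$\norm{\mathsf F-E\Delta}+\norm{\Delta\cA\Delta}\le C(\alpha_t+\gamma)$
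with overwhelming probability.
\end{lemma}

\head{Proof.}
Given adaptively chosen products, the block of an i.i.d.\ Gaussian
matrix orthogonal to all the queries is distributed as the same block
of an independent copy \cite{Bolthausen14,BM11}. Apply this to
$\bar A$, counting $y=\bar A(x_0,\sigma)$ as a product. For
$\sigma>0$, the right queries span the orthogonal sum of
$\mathcal X_t$ and $f_t$. Therefore
\begin{equation}\label{eq:condrep}
 Q_tAP_t=Q_tA'P_t+Q_t(\bar A-\bar A')f_t\,\phi_t^\top ,
\end{equation}
where $\bar A'=[A',w']$ is a copy of $\bar A$ independent of
$\mathcal F_t$, and $\bar Af_t$ is $\mathcal F_t$-measurable. For
$\sigma=0$ the last term is absent.

The blocks $Q_{t+1}A'\Delta_x$ and $\Delta_uA'P_{t+1}$ are disjoint.
Completing them by independent Gaussian blocks gives a Gaussian
operator $E$ such that $A'$ contributes $\Pi_{t+1}^\perp E\Delta$ to
$\mathsf F$. With overwhelming probability, each of
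$\Pi_{t+1}E\Delta$, $\Delta_uA'\Delta_x$ and $\Delta_u\bar A'f_t$ has
norm at most $\gamma$. The rank-one term in \eqref{eq:condrep} then
contributes $O(\alpha_t+\gamma)$ to $\mathsf F$ and to
$\Delta\cA\Delta$. This proves (ii).

Given $\mathcal F_t$, the block \eqref{eq:condrep} is Gaussian with
covariance $m^{-1}Q_t\otimes(P_t-\phi_t\phi_t^\top)$. This dominates
$\kappa_0^2m^{-1}Q_t\otimes P_t$, where
$\kappa_0^2=\sigma^2/(\sigma^2+K^2)$, or $\kappa_0=1$ if $\sigma=0$.
The block can thus be written as $A''+\kappa Q_tA'P_t$, with $A'$ a
copy of $A$ independent of $(\mathcal F_t,A'')$. The same completion
proves (i). \done

\subsection{Matching the PO and the AO}\label{sub:match}

The next lemma replaces the matching assumption of \cite{MH26}. As in
\cite{Bolthausen14,DM16}, the proof runs AMP from the fixed point of
its state evolution.

\begin{lemma}\label{lem:match}
Let $\mathcal B_m$ be Borel sets with $\PP(\xao\in\mathcal B_m)\to1$.
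For every $\gamma>0$ there is $\rho>0$ such that, with high
probability, the set $\{\xi:\norm{R(\xi)}\le\rho\}$ lies in a ball of
radius $\gamma$ centered at a point of $\mathcal B_m$.
\end{lemma}

\head{Proof.}
By Assumption~\ref{asm:uniq} and \eqref{eq:R}, for small $\rho$ this
set has diameter at most $\gamma/2$ with high probability. It suffices
to find one of its points within $o_p(1)$ of $\mathcal B_m$.

\head{Step 1: construction.}
For $z=(x,u)$ put $\bar z:=((x-x_0,-\sigma),u)$, and let $\bar\cA$ be
the skew-symmetric operator built from $\bar A$. Below we discard the
extra coordinate whenever a vector of $\R^{n+m}$ is required. With
this convention, $\bar\cA\bar z=\cA z+\by$.

We query the i.i.d.\ matrix $\bar A$ for a fixed number of rounds,
without conditioning on $y$. We pad the queries so that each round
adds one dimension on each side. Lemma~\ref{lem:cond}(ii), applied to
$\bar A$ with no signal, gives a Gaussian operator $E_j$ for each
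round. It is built from the answers of that round and independent
randomness, so we may adjoin it to the filtration. Let
$S:=\sum_jE_j\Delta_j$. In the orthonormal bases formed by the
queries, the columns of $S$ are independent Gaussian vectors with
$\mathcal N(0,1/m)$ entries in their nonzero blocks. Summing
\eqref{eq:increment} shows that
\begin{equation}\label{eq:SS}
 \bar\cA=S^\top-S+o_p(1)\quad\text{on the queried subspace.}
\end{equation}
Start from a deterministic $\tilde z^0$ whose blocks have norms $\tau$
and $\beta$. Given $\tilde z^j$, query both its blocks and set
\[
 \xi^{j+1}:=(ax_0,0)+S\tilde z^j,\qquad z^{j+1}:=Z(\xi^{j+1}).
\]
Obtain $\tilde z^{j+1}$ by rescaling the blocks of $\bar z^{j+1}$ to
norms $\tau$ and $\beta$, choosing an arbitrary direction for a zero
block.

\head{Step 2: state evolution.}
Suppose first that the coordinates of the $\tilde z^j$ in the query
bases are deterministic. Then each $\xi^{j+1}$ has the law of $\xao$.
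Concentration, \eqref{eq:scalar} and Stein's identity give
\begin{equation}\label{eq:se1}
 \dist(\xi^{j+1},\mathcal B_m)=o_p(1),\qquad
 \bar z^{j+1}=\tilde z^{j+1}+o_p(1),\qquad
 S^\top\bar z^{j+1}=\Lambda\tilde z^j+o_p(1).
\end{equation}
Next, let $(g',h')$ be a copy of $(g,h)$ with entrywise correlations
$r_1$ and $r_2$. The Hermite expansion and the inequality
$1-r_1^ir_2^l\le i(1-r_1)+l(1-r_2)$ show that every Lipschitz map
$\varphi$ satisfies
\[
 \E\norm{\varphi(g,h)-\varphi(g',h')}^2
 \le\frac{2(1-r_1)}m\E\norm{\nabla_g\varphi}_F^2
 +\frac{2(1-r_2)}m\E\norm{\nabla_h\varphi}_F^2 .
\]
Apply this to $X$ and $U$. By Assumption~\ref{asm:reg}(ii) and
\eqref{eq:conc}, we have entrywise
\begin{equation}\label{eq:se2}
 [z^{j+2}-z^{j+1}]\le M[\tilde z^{j+1}-\tilde z^j]+o_p(1).
\end{equation}
The coordinates range over a compact set of fixed dimension. On the
event $\norm S\le C$, the quantities bounded in \eqref{eq:se1} and
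\eqref{eq:se2} are Lipschitz in the coordinates. A finite net
therefore makes both statements uniform, and they hold for the actual,
random coordinates.

\head{Step 3: the residual.}
Multiplying \eqref{eq:se2} by $\ell^\top$ and using \eqref{eq:se1}
gives $\norm{\tilde z^{j+1}-\tilde z^j}^2\le C\chi^j+o_p(1)$. By
\eqref{eq:SS} and \eqref{eq:se1},
\[
 R(\xi^{j+1})=S\tilde z^j-\Lambda\bar z^{j+1}+\bar\cA\bar z^{j+1}
 =(S+\Lambda)(\tilde z^j-\tilde z^{j+1})+o_p(1).
\]
For a large fixed $j$, the point $\xi^{j+1}$ has the required
properties. \done

\subsection{The Reduced Denoiser}\label{sub:flat}

Fix a product projector $\Pi$ and a vector $\nu\in\ran\Pi$, and put
$\tA:=\Pi^\perp\cA\Pi^\perp$. For $\theta\in\R^{n+m}$, define
$\cZ(\theta):=\Pi^\perp z$, where $z$ solves
\begin{equation}\label{eq:reduced}
 \nu+\Pi^\perp\theta\in Tz+\by+(\cA-\tA)z+\Lambda\Pi^\perp z .
\end{equation}
A solution exists by the minimax theorem. Monotonicity gives
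\begin{equation}\label{eq:coco}
 \ip{\theta-\theta'}{\cZ(\theta)-\cZ(\theta')}
 \ge\ip{\cZ(\theta)-\cZ(\theta')}{\Lambda(\cZ(\theta)-\cZ(\theta'))}.
\end{equation}
Thus $\cZ$ is well defined and $1/\ua$-Lipschitz, however badly
conditioned the problem may be on $\ran\Pi$. The PO residual set
$Tz+\cA z+\by$ contains
\begin{equation}\label{eq:r}
 r(\theta):=\nu+\Pi^\perp\theta+(\tA-\Lambda)\cZ(\theta),
\end{equation}
which is $C$-Lipschitz in $\theta$ when $\norm A\le C$.

Call a matrix $J$ \emph{$\gamma$-admissible} if $\norm J\le1/\ua$ and
the six numbers
\[
 \frac{\tr J_{xx}}m,\quad\frac{\tr J_{uu}}m,\quad
 \frac{\norm{J_{xx}}_F}{\sqrt m},\quad\frac{\norm{J_{uu}}_F}{\sqrt m},
 \quad\frac{\norm{J_{xu}}_F}{\sqrt m},\quad
 \frac{\norm{J_{ux}}_F}{\sqrt m}
\]
are within $\gamma$ of
$b,a,\sqrt{q_x},\sqrt{q_u},\sqrt{q_0},\sqrt{q_0}$, respectively. Call
$\cZ$ \emph{$(\gamma,\rho)$-flat at $\theta$} if some
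$\gamma$-admissible $J$ satisfies
\begin{equation}\label{eq:flat}
 \E\norm{\cZ(\theta+Ec)-\cZ(\theta)-JEc}^2\le\gamma^2\norm c^2
 \qquad\text{whenever }\norm c\le\rho .
\end{equation}
The expectation is over an independent Gaussian operator $E$. Flatness
is a property of the map $\cZ$ alone, so it does not depend on the
unknown block of $A$.

\begin{lemma}\label{lem:flat}
For every $\gamma>0$ there is $\rho>0$ such that the following holds
with high probability. For all $\Pi$ of rank at most $k$, all
$\nu\in\ran\Pi$ and all $\theta$ with $\norm{r(\theta)}\le\rho$, the
map $\cZ$ is $(\gamma,\rho)$-flat at $\theta$.
\end{lemma}

\head{Proof.}
Let $\gamma_1\in(0,1)$. Apply Lemma~\ref{lem:match} to the set of
centers at which Assumption~\ref{asm:reg} holds with tolerance
$\gamma_1$. We obtain $\rho'>0$ such that, with high probability,
there are a $\gamma_1$-admissible matrix $J$ and an open ball with the
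following two properties. The ball contains
$\{\xi:\norm{R(\xi)}\le\rho'\}$, and
$\norm{\nabla Z-J}_F\le\gamma_1\sqrt m$ almost everywhere on it. We
work on this event and on $\norm A\le C$. The rest of the proof is
deterministic.

\head{Step 1: the Jacobian of $\cZ$.}
We claim that, for large $m$,
\begin{equation}\label{eq:jac}
 \norm{\nabla\cZ(\theta)-J}_F\le2\gamma_1\sqrt m
 \qquad\text{for almost every $\theta$ with }
 \norm{r(\theta)}<\rho'/2 .
\end{equation}
For $\mu>0$ let $\mathsf K:=\cA-\tA-\Lambda\Pi+\mu\Pi$. Since
$\Pi^\perp\mathsf K\Pi^\perp=0$, its rank is at most $2k$. The
inclusion $\vartheta\in(T+\Lambda+\mathsf K)z+\by$ is the optimality
condition of a strongly convex--concave problem. It has a unique
solution $z_\mu(\vartheta)$, which is Lipschitz in $\vartheta$. We
have
\[
 z_\mu(\vartheta)=Z(\xi),\qquad
 \xi=\vartheta-\by-\mathsf Kz_\mu(\vartheta),\qquad
 \vartheta=\xi+\by+\mathsf KZ(\xi).
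\]
So $\vartheta\mapsto\xi$ is a bi-Lipschitz bijection, and it preserves
null sets. The chain rule gives
$\nabla z_\mu=\nabla Z(\xi)(I-\mathsf K\nabla z_\mu)$ almost
everywhere. Hence $\Pi^\perp\nabla z_\mu\Pi^\perp-\nabla Z(\xi)$ has
rank at most $4k$. Its operator norm is at most $2/\ua$, by the
argument for \eqref{eq:coco}. Its Frobenius norm is therefore
$o(\sqrt m)$, uniformly in $\mu$.

By Fubini's theorem, we can choose $\nu_\mu\in\ran\Pi$ with
$\norm{\nu_\mu-\nu}\le\mu$ so that all the almost-everywhere
statements above hold at $\vartheta=\nu_\mu+\Pi^\perp\theta$ for almost
every $\theta$. Put
$\cZ_\mu(\theta):=\Pi^\perp z_\mu(\nu_\mu+\Pi^\perp\theta)$.
Monotonicity and boundedness of the feasible set give
$\norm{\cZ_\mu(\theta)-\cZ(\theta)}^2\le C\mu$ for all $\theta$. It
follows that
\[
 R(\xi)=\nu_\mu+\Pi^\perp\theta+(\tA-\Lambda)\cZ_\mu(\theta)
 -\mu\Pi z_\mu\longrightarrow r(\theta)
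\]
uniformly as $\mu\to0$. So \eqref{eq:jac} holds for $\cZ_\mu$ when
$\mu$ is small. The Jacobians $\nabla\cZ_\mu$ converge weakly to
$\nabla\cZ$, and a Frobenius ball is closed and convex. This proves
\eqref{eq:jac}.

\head{Step 2: fluctuations.}
Let $\rho$ be a sufficiently small multiple of $\rho'$, and suppose
that $\norm{r(\theta)}\le\rho$ and $s:=\norm c\le\rho$. By continuity,
we may assume that both blocks of $c$ are nonzero. The covariance $W$
of $Ec$ is then nonsingular, with $\norm W\le s^2/m$. Outside an event
of exponentially small probability, all the points $\theta'+\sqrt l\,Ec$
with $\norm{\theta'-\theta}\le s$ and $l\in[0,1]$ lie in the region of
\eqref{eq:jac}. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
 \E\norm{\cZ(\theta+Ec)-\E\cZ(\theta+Ec)-JEc}^2\le C\gamma_1^2s^2 .
\end{equation}

\head{Step 3: the mean.}
The inclusion \eqref{eq:reduced} is the optimality condition of a
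min--max problem in which $\theta$ enters through the term
$-\ip{\Pi^\perp\theta}{\Sigma z}$. Let $\Phi(\theta)$ be its value.
The saddle inequalities and the continuity of $\cZ$ show that
$\nabla\Phi=-\Sigma\cZ$. For $\norm{\theta'-\theta}\le s$, Gaussian
interpolation and \eqref{eq:jac} give
\[
 \Psi(\theta'):=\E\Phi(\theta'+Ec)-\Phi(\theta')
 =\frac12\int_0^1\E\tr\bigl(W\nabla^2\Phi(\theta'+\sqrt l\,Ec)\bigr)\,dl
 =-\frac12\tr(W\Sigma J)+O(\gamma_1s^2).
\]
Thus $\Psi$ is nearly constant, and its gradient is
$2/\ua$-Lipschitz. A Taylor expansion over a step of length
$\sqrt{\gamma_1}\,s$ in the direction of $\nabla\Psi(\theta)$ yields
\[
 \norm{\E\cZ(\theta+Ec)-\cZ(\theta)}=\norm{\nabla\Psi(\theta)}
 \le C\sqrt{\gamma_1}\,s .
\]
Together with \eqref{eq:poincare}, this proves \eqref{eq:flat} when
$\gamma_1$ is small enough. \done

The perturbations met by an algorithm depend on $E$. We therefore need
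a version of \eqref{eq:flat} that is uniform over subspaces of small
dimension. Square roots below act entrywise.

\begin{lemma}\label{lem:probe}
Fix $\gamma\in(0,1)$ and $L_0\ge1$. Let $\cZ$ be a deterministic
$1/\ua$-Lipschitz map, and let $0<s\le\rho$. Let $\Delta\preceq\Pi'$ be
deterministic product projectors of rank at most $k$, and let
$\mathcal V$ be a deterministic subspace of dimension at most $2k$.
With overwhelming probability, the following holds for all
$c\in\ran\Delta$ with $\norm c\le s$ and all $\theta\in\mathcal V$
with $\norm\theta\le L_0s$ at which $\cZ$ is $(\gamma,\rho)$-flat. The
vector $v':=\cZ(\theta+Ec)$ satisfies
\begin{align}
 \sqrt{[\Pi'^\perp v']}
 &=\sqrt{[\Pi'^\perp\cZ(\theta)]+M[c]}+O(\gamma s),\label{eq:p1}\\
 \Delta v'&=\Delta\cZ(\theta)+O(\gamma s),\label{eq:p2}\\
 \Delta E^\top v'&=\Lambda c
 +O\bigl(\gamma s+\gamma\norm{\cZ(\theta)}\bigr).\label{eq:p3}
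\end{align}
The implied constants do not depend on $L_0$.
\end{lemma}

\head{Proof.}
Fix $\theta$, $c$ and a matrix $J$ as in \eqref{eq:flat}. By
\eqref{eq:conc} and the Poincar\'e inequality, each entry on the left
of \eqref{eq:p1} is within $\gamma s$ of its $L^2$ norm with
overwhelming probability. Replacing $v'$ by $\cZ(\theta)+JEc$ changes
that norm by at most $\gamma s$. The vector $JEc$ is centered, and
\[
 \sqrt{\E[JEc]}=\sqrt{M[c]}+O(\gamma s),\qquad
 \E\norm{\Pi'JEc}^2\le Cs^2k/m .
\]
This proves \eqref{eq:p1} for the fixed pair.

For a unit vector $e\in\ran\Delta$, we have $\E\ip e{JEc}=0$,
$\E\ip{Ee}{\cZ(\theta)}=0$, and
\[
 \E\ip{Ee}{JEc}=\frac{\tr J_{uu}}m\,e_x^\top c_x
 +\frac{\tr J_{xx}}m\,e_u^\top c_u=\ip e{\Lambda c}+O(\gamma s).
\]
By \eqref{eq:flat} and \eqref{eq:conc}, the inner products of
\eqref{eq:p2} and \eqref{eq:p3} with $e$ obey the stated bounds with
overwhelming probability.

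Now take a union bound over a $\frac12$-net of vectors $e$ and a
$\gamma s$-net of the set of permitted pairs $(\theta,c)$, chosen
inside that set. Together these nets have
$(CL_0/\gamma)^{O(k)}=e^{o(m)}$ points. On the event $\norm E\le C$,
the main terms of \eqref{eq:p1}--\eqref{eq:p3} are $C$-Lipschitz in
$(\theta,c)$. The bounds therefore extend to all permitted pairs. \done

\subsection{One Round of an Arbitrary Algorithm}\label{sub:step}

Let $(\Pi_t)$ be predictable. To prove the lower bound on the
residual, we must allow a small linear perturbation of the objective.
Choose orthonormal bases of the spaces $\ran\Pi_0$ and
$\ran(\Pi_{t+1}-\Pi_t)$ predictably, and list their vectors in order.
Let $\nu$ be a linear combination of these vectors with deterministic
coefficients. Let $\varsigma\in[e^{-m},1]$ be a deterministic upper
bound on the norm of the coefficient vector. Except in the last step
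of Appendix~\ref{sub:end}, we take $\nu=0$ and $\varsigma=e^{-m}$.

Let $\cZ_t$ and $r_t$ be the maps \eqref{eq:reduced} and \eqref{eq:r}
for the pair $(\Pi_t,\Pi_t\nu)$. The map $\cZ_t$ is
$\mathcal F_t$-measurable. Let $z^t$ solve \eqref{eq:reduced} at
$\theta=0$, and put
\[
 v^t:=\Pi_t^\perp z^t=\cZ_t(0),\qquad d_t:=\norm{v^t}.
\]

\begin{lemma}[State evolution with relative error]\label{lem:step}
For every $\gamma\in(0,1)$ there are $\rho_1>0$ and an event
$\mathcal G$ of high probability, depending only on $(A,w)$, with the
following property. For every predictable sequence, every choice of
coefficients and every $t$, the following holds on $\mathcal G$
outside an event of exponentially small probability. If
$d_{t+1}+\varsigma\le\rho_1$, then
\begin{gather}
 C^{-1}(d_t+\varsigma)\le d_{t+1}+\varsigma\le C(d_t+\varsigma),
 \label{eq:compare}\\
 [v^{t+1}]=[\Pi_{t+1}^\perp v^t]+M[\Delta v^t]
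 +O\bigl((\gamma+\alpha_t)d_t^2+\varsigma^2/\gamma\bigr).
 \label{eq:step}
\end{gather}
\end{lemma}

\head{Proof.}
Let $\mathcal G$ be the event that $\norm{\bar A}\le C$ and that
Lemma~\ref{lem:flat} holds with two tolerances: the given $\gamma$,
and a constant $\gamma_0$ chosen in Step 2. On this event,
$\alpha_t\le C$.

\head{Step 1: an exact identity.}
Put $c:=\Delta z^{t+1}$ and $v:=\Pi_t^\perp z^{t+1}=c+v^{t+1}$.
Comparing \eqref{eq:reduced} at times $t$ and $t+1$ shows that
\begin{equation}\label{eq:theta}
 v=\cZ_t(\theta),\qquad
 \theta:=\Lambda c+\Delta\nu-(\tA_t-\tA_{t+1})v .
\end{equation}
By \eqref{eq:increment},
\begin{equation}\label{eq:p}
 \theta=\mathsf Fc+p,\qquad
 p:=\Lambda c-\mathsf F^\top v-\Delta\cA c+\Delta\nu\in\ran\Delta .
\end{equation}
Both $\theta$ and $p$ have norm at most $C(\norm v+\varsigma)$.
Substituting \eqref{eq:theta} into \eqref{eq:r} gives
$r_t(\theta)=r_{t+1}(0)$. Hence
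\begin{equation}\label{eq:rsmall}
 \norm{r_t(\theta)}\le C(d_{t+1}+\varsigma).
\end{equation}

\head{Step 2: comparison of scales.}
We first show that
\begin{equation}\label{eq:vbound}
 \norm v\le C(d_{t+1}+\varsigma).
\end{equation}
Let $\rho_0$ be the radius that Lemma~\ref{lem:flat} gives for
$\gamma_0$, and let $\kappa\le\kappa_0$ be a sufficiently small
multiple of $\rho_0$. Let $s$ be a power of two with
$\norm v+\varsigma\le s\le2(\norm v+\varsigma)$. Since
$e^{-m}\le s\le C$, there are $O(m)$ possible values of $s$. By
Lemma~\ref{lem:cond}(i),
\[
 \theta=\bar\theta+E(\kappa c)+O(\gamma_0\kappa s),\qquad
 \bar\theta:=Bc+p\in\ran B+\ran\Delta,\qquad \norm{\bar\theta}\le Cs .
\]
By \eqref{eq:rsmall}, $\norm{r_t(\bar\theta)}\le C\rho_1+C\kappa\le\rho_0$
when $\rho_1$ is small. So $\cZ_t$ is $(\gamma_0,\rho_0)$-flat at
$\bar\theta$. Condition on $(\mathcal F_t,B)$ and apply
Lemma~\ref{lem:probe} at every possible scale $\kappa s$, with
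$\Pi'=\Pi_{t+1}$ and $L_0=C/\kappa$. From \eqref{eq:p1},
\[
 d_{t+1}=\norm{\Pi_{t+1}^\perp\cZ_t(\theta)}
 \ge\sqrt{\min(q_x,q_u)}\;\kappa\norm c-C\gamma_0\kappa s .
\]
Therefore
$s\le2(\norm c+d_{t+1}+\varsigma)\le C(d_{t+1}+\varsigma)/\kappa+C\gamma_0s$,
where $C$ depends on neither $\gamma_0$ nor $\kappa$. Fix $\gamma_0$
so that $C\gamma_0\le1/2$. Then $\kappa$ is also a constant, and
\eqref{eq:vbound} follows.

The first inequality in \eqref{eq:compare} now follows from
$d_t=\norm{\cZ_t(0)}\le\norm v+\norm\theta/\ua$. For the second, apply
\eqref{eq:coco} to $\theta$ and $0$. By \eqref{eq:theta} and skew
symmetry, $\ip\theta v=\ip c{\Lambda c}+\ip\nu c$. Hence
\[
 \ua\,d_{t+1}^2\le\ip v{\Lambda v}-\ip c{\Lambda c}
 \le\ip\nu c-\ip\theta{v^t}+2\ip v{\Lambda v^t}
 \le C(\norm v+\varsigma)(d_t+\varsigma).
\]
Combining this with \eqref{eq:vbound} completes the proof of
\eqref{eq:compare}.

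\head{Step 3: cancellation of the Onsager term.}
Now let $s:=C_1(d_t+\varsigma)$, which is $\mathcal F_t$-measurable.
By Step 2, the constant $C_1$ can be chosen so that $c$, $v$, $p$,
$\cZ_t(p)$ and $r_t(p)$ all have norm at most $s$. Let $\rho$ be the
radius that Lemma~\ref{lem:flat} gives for $\gamma$. Decreasing
$\rho_1$ ensures that $s\le\rho$, so $\cZ_t$ is $(\gamma,\rho)$-flat
at $p$.

Take $E$ from Lemma~\ref{lem:cond}(ii), and put
$\epsilon:=(\gamma+\alpha_t)s+\varsigma$. Then
$v=\cZ_t(p+Ec)+O(\epsilon)$. Condition on $\mathcal F_t$ and apply
Lemma~\ref{lem:probe} with $\mathcal V=\ran\Delta$ and
$\Pi'=\Pi_{t+1}$. By \eqref{eq:p3},
\[
 \mathsf F^\top v=\Delta E^\top\cZ_t(p+Ec)+O(\epsilon)
 =\Lambda c+O(\epsilon).
\]
The first two terms of $p$ in \eqref{eq:p} thus cancel. The other two
are $O(\epsilon)$, so $p=O(\epsilon)$ and $\cZ_t(p)=v^t+O(\epsilon)$.
Next, \eqref{eq:p2} gives $c=\Delta v=\Delta v^t+O(\epsilon)$.
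Finally, \eqref{eq:p1} gives
\[
 \sqrt{[v^{t+1}]}
 =\sqrt{[\Pi_{t+1}^\perp v^t]+M[\Delta v^t]}+O(\epsilon).
\]
Squaring produces an error $O(\epsilon s)$. Since
$\varsigma s\le\gamma s^2+\varsigma^2/\gamma$, this is
\eqref{eq:step}. \done

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}
\label{sub:end}

Put $V_j:=\ell^\top[v^j]$, which is comparable to $d_j^2$. Multiplying
\eqref{eq:step} by $\ell^\top$ gives
\begin{equation}\label{eq:V}
 V_{j+1}=\chi V_j+(1-\chi)\,\ell^\top[\Pi_{j+1}^\perp v^j]
 +O\bigl((\gamma+\alpha_j)V_j+\varsigma^2/\gamma\bigr).
\end{equation}
By a union bound, with high probability \eqref{eq:compare} and
\eqref{eq:V} hold in every round $j\le t$ for which
$d_{j+1}+\varsigma\le\rho_1$. It suffices to prove the theorems with
$C\gamma$ in place of $\gamma$, for all small $\gamma$.

\head{Proof of Theorem~\ref{thm:upper}.}
The projectors of subspace AMP are predictable and have rank at most
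$2t$. Take $\nu=0$, $\varsigma=e^{-m}$ and $t_0:=\lceil\sqrt t\rceil$.
By Theorem~\ref{thm:any}, $\min_{i<t_0}\res(z^i)\to0$ in probability.
Assumption~\ref{asm:uniq} and \eqref{eq:basic} then give
\[
 \sup_{j\ge t_0}d_j\le C\norm{\Pi_{t_0}^\perp z^*}
 \le C\min_{i<t_0}\norm{z^i-z^*}\xrightarrow{p}0 .
\]
So \eqref{eq:V} applies for $t_0\le j<t$. Since
$\Pi_{j+1}^\perp v^j=0$,
\begin{equation}\label{eq:Vup}
 V_{j+1}\le(\chi+C\gamma+C\alpha_j)V_j+Ce^{-2m}/\gamma .
\end{equation}

It remains to control $\alpha_j$ when $\sigma>0$. Let $e_j^x$ and
$e_j^u$ be the unit vectors added to the two subspaces in round $j$,
or zero if none is added. Then
\[
 \alpha_j\le\sigma^{-1}|\ip{e_j^x}{x_0}|
 +\sigma^{-1}|\ip{e_j^u}{AP_jx_0}|+|\ip{e_j^u}w| .
\]
Bessel's inequality and Lemma~\ref{lem:bessel} give
$\sum_{j<t}\alpha_j^2\le C\log^2t$. Hence $\sum_{j<t}\alpha_j=o(t)$.
Iterating \eqref{eq:Vup} yields
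\[
 V_t\le(\chi+C\gamma)^te^{o(t)}+C^te^{-2m}/\gamma .
\]
The last term is negligible because $t=o(m)$. The first claim now
follows from \eqref{eq:basic}.

Suppose next that $q_0=0$ and that the sides alternate after round
$t_0$. For $j>t_0$, the block of $v^j$ that is not queried in round
$j$ lies on the side that was queried in round $j-1$. The diagonal of
$M$ vanishes. So, by \eqref{eq:step} and \eqref{eq:compare}, this
block has squared norm
$O((\gamma+\alpha_{j-1})V_j+e^{-2m}/\gamma)$. Thus \eqref{eq:Vup}
holds with $\alpha_j+\alpha_{j-1}$ in place of $\alpha_j$, and the
same conclusion follows. \done

\head{Proof of Theorem~\ref{thm:lower}.}
Let $\Pi_0$ project onto $\operatorname{span}(x_0)\times\{0\}$, and
add the queries of the algorithm round by round. Add the two blocks of
$\hat z$ in a final round $t+1$. This sequence is predictable, since
$w$ is $\mathcal F_0$-measurable if $\sigma>0$ and can be included in
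the seed otherwise. The ranks are at most $k+3$, and $\alpha_j=0$ for
all $j$.

\head{Step 1: the unqueried part decays slowly.}
We claim that, for some $c_\gamma>0$,
\begin{equation}\label{eq:dlow}
 d_{t+1}+\varsigma\ge c_\gamma(\chi-C\gamma)^{t/2}.
\end{equation}
By Lemma~\ref{lem:match}, with high probability every point with a
sufficiently small residual has $\norm u\ge\beta/2$. On the other
hand, $\res(z^0)\le C(d_0+\varsigma)$ and $\norm{u^0}\le d_0$. After
decreasing $\rho_1$, we therefore have $d_0+\varsigma>\rho_1$.

Let $i\le t+1$ be the last index with $d_i+\varsigma>\rho_1$. If
$i=t+1$, then \eqref{eq:dlow} holds. Otherwise \eqref{eq:compare}
gives $d_{i+1}+\varsigma\ge\rho_1/C$. The middle term of \eqref{eq:V}
is nonnegative, so
\[
 V_{j+1}\ge(\chi-C\gamma)V_j-C\varsigma^2/\gamma,\qquad i<j\le t .
\]
Summing a geometric series gives
$V_{t+1}\ge(\chi-C\gamma)^tV_{i+1}-C\varsigma^2/\gamma$, which proves
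\eqref{eq:dlow}.

\head{Step 2: the distance.}
Take $\nu=0$ and $\varsigma=e^{-m}$. Since $\Pi_{t+1}^\perp\hat z=0$,
\eqref{eq:basic} gives
\[
 d_{t+1}\le C\norm{\Pi_{t+1}^\perp z^*}\le C\norm{\hat z-z^*}
\]
for every saddle point $z^*$. As $t\to\infty$ and $t\le k=o(m)$, the
first claim follows from \eqref{eq:dlow}.

\head{Step 3: the residual.}
Let $\varsigma:=(\chi-2C\gamma)^{t/2}$, with $C$ as in
\eqref{eq:dlow}. The ball of radius $\varsigma$ in $\R^{k+3}$ has a
$\varsigma^2$-net with $e^{O(kt)}=e^{o(m)}$ points. The event
$\mathcal G$ and the event used in Step 1 do not depend on the
coefficients of $\nu$. Hence, with high probability, \eqref{eq:dlow}
holds simultaneously for all coefficient vectors in this net.

Suppose that some $r\in T\hat z+\cA\hat z+\by$ has
$\norm r\le\varsigma$. Choose $\nu$ from the net with
$\norm{\Pi_{t+1}r-\nu}\le\varsigma^2$. Because
$\Pi_{t+1}^\perp\hat z=0$, the right side of \eqref{eq:reduced} at
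time $t+1$ contains $r$ at $\hat z$. It contains $\nu$ at $z^{t+1}$.
Monotonicity gives
\[
 \ua\,d_{t+1}^2\le\ip{r-\nu}{\hat z-z^{t+1}}
 \le\varsigma\,d_{t+1}+C\varsigma^2 .
\]
So $d_{t+1}\le C\varsigma$, which contradicts \eqref{eq:dlow} for
large $t$. Therefore $\res(\hat z)\ge\varsigma$. \done

\section{Proofs for the Applications}\label{app:apps}

We first derive Assumption~\ref{asm:uniq} from the CGMT and then treat
the two applications.

\subsection{Asymptotic Uniqueness}

Write $\bar e:=(x-x_0,-\sigma)$, $\bar X:=(X-x_0,-\sigma)$ and
$\zeta:=\xao-\Lambda(X,U)\in T(X,U)$. Define
\begin{align*}
 \mathcal E_x(x)&:=\bigl\{\psi(x,U)-\psi(X,U)-\zeta_x^\top(x-X)\bigr\}
 +a\bigl\{\norm{\bar X}\norm{\bar e}-\ip{\bar X}{\bar e}\bigr\},\\
 \mathcal E_u(u)&:=\bigl\{\psi(X,U)-\psi(X,u)-\zeta_u^\top(u-U)\bigr\}
 +b\bigl\{\norm U\norm u-\ip Uu\bigr\}.
\end{align*}
All four expressions in braces are nonnegative.

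\begin{lemma}\label{lem:uniq}
Assume \eqref{eq:scalar}. Suppose that for every $\gamma>0$ there is
$\rho>0$ such that, with high probability,
\begin{equation}\label{eq:shell}
 \mathcal E_x(x)\ge\rho\ \text{ whenever }
 \bigl|\norm{\bar e}-\tau\bigr|\ge\gamma,\qquad
 \mathcal E_u(u)\ge\rho\ \text{ whenever }
 \bigl|\norm u-\beta\bigr|\ge\gamma .
\end{equation}
Then Assumption~\ref{asm:uniq} holds. The condition on $x$ holds if
$\psi$ is uniformly strongly convex in $x$. It also holds if all
feasible $\bar e$ lie in a hyperplane whose distance from the origin
is bounded below, and in particular if $\sigma>0$. The corresponding
statements hold for $u$.
\end{lemma}

\head{Proof.}
Stein's identity and \eqref{eq:conc} give $g^\top U\to a\tau$ and
$h^\top(X-x_0)\to b\beta$ in probability. By \eqref{eq:subgrad}, the
function $\xi\mapsto\psi(Z(\xi))$ has gradient at most
$C(1+\norm\xi)$, so $\psi(X,U)$ concentrates as well. Put
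$\bar\phi:=a\tau^2-b\beta^2+\E\psi(X,U)$. Substitution in
\eqref{eq:ao} gives, uniformly on the feasible sets,
\[
 L_{\rm AO}(x,U)=\bar\phi+\mathcal E_x(x)+o_p(1),\qquad
 L_{\rm AO}(X,u)=\bar\phi-\mathcal E_u(u)+o_p(1).
\]
We have $L=u^\top\bar A\bar e+\psi$. Apply Theorem~\ref{thm:gordon} to
$L$ and, with the variables exchanged, to $-L$. The extra coordinate
of $h$ contributes $o_p(1)$. We find that
$\max_uL(x,u)\ge\bar\phi-o_p(1)$ for all $x$, and that
$\min_xL(x,u)\le\bar\phi+o_p(1)$ for all $u$. On the compact sets in
\eqref{eq:shell}, these bounds improve by $\rho$.

With high probability, every point with duality gap at most $\rho/2$
therefore has $|\norm{\bar e}-\tau|<\gamma$ and
$|\norm u-\beta|<\gamma$. These points form a convex set. By the
parallelogram law, its diameter is $O(\sqrt\gamma)$. Since the gap is
at most $C\res(z)$, Assumption~\ref{asm:uniq} follows.

Under strong convexity, the first brace in $\mathcal E_x$ is at least
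a constant multiple of $\norm{x-X}^2$. The second brace equals
$\frac12\norm{\bar X}\norm{\bar e}$ times the squared distance between
the directions of $\bar X$ and $\bar e$. On a bounded part of a
hyperplane away from the origin, a point is a Lipschitz function of
its direction. In that case the second brace is also at least a
constant multiple of $\norm{x-X}^2$. Either bound implies the
condition on $x$. The argument for $u$ is the same. \done

\subsection{Proof of Theorem~\ref{thm:reg}}

\head{The denoiser.}
Since $f$ is finite, $\eta(\cdot;\theta)$ is not constant, so
$\omega>0$. With high probability, the large balls are inactive near
$\xao$. There the first block of $Z(\xi)$ has entries
$m^{-1/2}\eta(\sqrt m\,\xi_{x,i}/a;\theta)$. At $\xao$, the arguments
of $\eta$ have limiting empirical law $X_0+\tau H$, because
$\beta/a=\tau$. By \eqref{eq:regse} and the law of large numbers,
\[
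 \norm{X-x_0}^2+\sigma^2\to\tau^2,\qquad
 \frac{\tr J_{xx}}m\to\frac\omega a=b,\qquad
 q_x=\frac{\E[\eta'(X_0+\tau H;\theta)^2]}{a^2\delta}.
\]
For the squared loss, $a=1-\omega=1/(1+b)$, and the second block of
$Z(\xi)$ is $a\xi_u$. For the square-root loss, $a=1/\tau$ and
$b=\omega\tau<\tau$, so the second block is $\xi_u/\norm{\xi_u}$ near
$\xao$. In both cases $\norm U\to\beta$, $m^{-1}\tr J_{uu}\to a$,
$q_u=a^2$ and $q_0=0$. This gives the formula for $\chi$, and
$\chi^2\le\omega$ because $0\le\eta'\le1$.

\head{The assumptions.}
The explicit second block satisfies Assumption~\ref{asm:reg}(iii). For
the first block, fix $\gamma>0$. If $l>0$ is small, then with high
probability $\eta'$ oscillates by at most $\gamma$ on the
$l$-neighborhoods of all but $\gamma m$ of its arguments. A
perturbation of $\xao$ of norm $\rho$ moves at most $m\rho^2/(al)^2$
arguments by more than $l$. Taking $\rho$ small proves
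Assumption~\ref{asm:reg}(iii).

Assumption~\ref{asm:uniq} follows from Lemma~\ref{lem:uniq}. The
condition on $x$ holds because $\sigma>0$. For the squared loss,
$\psi$ is strongly concave in $u$. For the square-root loss,
$\zeta_u=(\tau\norm g-b)U$, so
$\mathcal E_u(u)\ge(\tau-b-o_p(1))(1-\norm u)$.

\head{An error bound for the LASSO.}
For $f=|\cdot|$ we have $\eta'\in\{0,1\}$, so $\chi^2=\omega$. Fix
$\omega<\omega'<\omega''<1$. For small $l>0$, with high probability at
most $\omega'm$ entries of $\sqrt m\,(\xao)_x/a$ exceed $\theta-l$ in
absolute value. Apply Lemma~\ref{lem:match} to this event. For small
$\rho$, with high probability, every $z$ with $\res(z)\le\rho$ lies in
the interior of the balls, and $x-x^*$ has at most $\omega''m$ nonzero
entries.

For $\omega''<1$, the smallest singular values of all submatrices
formed by at most $\omega''m$ columns of $A$ are bounded below by a
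constant, with high probability \cite{BCT11}. Hence
$\norm{x-x^*}\le C\norm{A(x-x^*)}$. If $r\in Tz+\cA z+\by$, then
$r_u=u-Ax+y$, and strong monotonicity in $u$ gives
$\norm{u-u^*}^2\le\norm r\norm{z-z^*}$. Combining these facts,
\[
 \norm{z-z^*}^2\le C\bigl(\norm{u-u^*}^2+\norm r^2\bigr)
 \le C\norm r\bigl(\norm{z-z^*}+\norm r\bigr).
\]
Thus $\norm{z-z^*}\le C\res(z)$.

The alternating version of Theorem~\ref{thm:upper} now gives distance
at most $\omega^{t/4}e^{o(t)}$ with $t+o(t)$ products. Conversely, an
$\varepsilon$-approximation of $x^*$ yields a
$C\varepsilon$-approximation of $u^*=Ax^*-y$ after one more product.
Theorem~\ref{thm:lower} then gives the matching lower bound. \done

\subsection{Proof of Theorem~\ref{thm:sdp}}

\head{The denoiser.}
Take $a=b=1/\sqrt2$ and $\tau=\beta=3\pi/(4\sqrt2)<2$. By symmetry, it
suffices to treat the first block of $Z(\xi)$. As long as the norm
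constraint is inactive, this block is the positive part $W_+$ of
$W:=\xi_x/a-\mu I$, where $\mu$ is chosen so that $\tr W_+=\sqrt d$.

The spectral distribution of $\sqrt d\,h$ converges, with its second
moment, to the semicircle law on $[-2,2]$. If $s$ has this law, then
$\E s_+=4/(3\pi)=a/\beta$ and $\E s_+^2=1/2$. At $\xao$ we therefore
have $\sqrt d\,\mu\to0$ and $\norm X^2\to\beta^2/(2a^2)=\tau^2$.

For almost every $\xi$, the matrix $W$ is nonsingular. Up to a bounded
term of rank one, the Jacobian of the block is then
$a^{-1}\varphi(\sqrt d\,W\otimes I,\ I\otimes\sqrt d\,W)$ restricted to
symmetric matrices, where
\[
 \varphi(s,s'):=\frac{s_+-s'_+}{s-s'}=\frac{s_++s'_+}{|s|+|s'|}.
\]
For independent semicircular $s,s'$, symmetry gives $\E\varphi=1/2$.
Hence $m^{-1}\tr J_{xx}\to1/(2a)=b$, and
$\chi=q_x=q_u=2\E\varphi^2$.

\head{The assumptions.}
Let $W$ correspond to $\xao$, and let $W'$ correspond to a point
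within distance $\rho$ of $\xao$. By the Hoffman--Wielandt inequality
and the trace equation, $\norm{W-W'}_F\le C\rho+o_p(1)$ for small
$\rho$. Replace $\varphi$ by a bounded Lipschitz function
$\tilde\varphi$ that agrees with it outside a small neighborhood of
the origin. Only a small fraction of the eigenvalues of $\sqrt d\,W$
and $\sqrt d\,W'$ lie near zero. So the replacement changes both
Jacobians by a small multiple of $\sqrt m$ in Frobenius norm.
Expanding in the two eigenbases shows that the modified Jacobians
differ by at most
$a^{-1}\operatorname{Lip}(\tilde\varphi)\sqrt2\,d\,\norm{W-W'}_F+O(1)$.
Since $m=d(d+1)/2$, this proves Assumption~\ref{asm:reg}(iii).

Both feasible sets lie in the hyperplane $\ip{I/\sqrt d}x=1$.
Lemma~\ref{lem:uniq} therefore gives Assumption~\ref{asm:uniq}.

\head{The constant.}
The product $\varphi(1-\varphi)$ vanishes unless $s$ and $s'$ have
opposite signs. Consequently,
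\[
 \chi=1-2\E[\varphi(1-\varphi)]=1-\frac{16}{\pi^2}I_0,\qquad
 I_0:=\int_0^1\!\!\int_0^1
 \frac{pq\sqrt{1-p^2}\sqrt{1-q^2}}{(p+q)^2}\,dq\,dp .
\]
An elementary integration gives
\[
 \Upsilon(p):=\int_0^1\frac{\sqrt{1-q^2}}{p+q}\,dq
 =\sqrt{1-p^2}\,\log\frac{1+\sqrt{1-p^2}}p+\frac{\pi p}2-1 .
\]
The integral over $q$ in $I_0$ equals
$p\sqrt{1-p^2}\,(p\Upsilon(p))'$. Integrating by parts and treating
the three terms of $\Upsilon$ in turn, we obtain
\[
 I_0=\int_0^1\frac{(2p^2-1)\,p\,\Upsilon(p)}{\sqrt{1-p^2}}\,dp
 =-\frac16+\frac{\pi^2}{16}-\frac13 .
\]
Hence $\chi=8/\pi^2$. The last claim follows from the alternating
version of Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower}
with $k=t$. \done

\end{document}
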